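# Sharp limits of SIR parameter inference before and after the epidemic peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** How close can two SIR epidemics be when their parameters are a distance $\epsilon$ apart, and how well can noisy case counts separate them? Melikechi et al. proposed approximate answers for the early stage of an outbreak. We give asymptotically exact answers for the nonlinear model, assuming one initial infection and perturbations that keep the rates positive and $R_0>1$. For fixed $\epsilon$, we find the smallest distance between trajectories at every time $t\ge2$, with relative error $O(t^{-1}\log t)$ uniformly in the population size. We then study daily counts with known reporting rate and Gaussian noise of known variance, as the known population size and the observation horizon tend to infinity. When the noise is proportional to prevalence, we find the worst-case type II error for horizons up to any fixed multiple of the peak time. Before the peak, the smallest detectable perturbation is twice the earlier prediction, and we construct an asymptotically minimax test. When the noise is proportional to a smaller nonnegative power of prevalence, the earlier prediction overstates the worst-case information well before the peak by an unbounded factor.

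**Keywords:** SIR model, practical identifiability, perturbation bounds, hypothesis testing, minimax tests

## 1 Introduction

The Susceptible-Infectious-Recovered (SIR) model [1] describes the susceptible, infectious and removed fractions of a population by

$$
\frac{ds}{dt}=-\beta is,\qquad \frac{di}{dt}=\beta is-\gamma i,\qquad \frac{dr}{dt}=\gamma i. \tag{1}
$$

Forecasting with this model requires solving the *inverse problem* of recovering $\theta=(\beta,\gamma)$ from observations. Noisy early data determine the growth rate $\delta=\beta-\gamma$ far better than the reproductive number $R_0=\beta/\gamma$. This lack of practical identifiability has been documented numerically [2, 3, 4], and Sauer et al. [5] explained it through linearization. Capaldi et al. [3] and Case et al. [4] also computed how inference improves as the observations pass the peak.

Melikechi et al. [6] made the problem quantitative by perturbing $\theta$ around a circle of radius $\epsilon$. Their Approximation 1 estimates the smallest resulting change in the trajectory, up to 80% of the peak time. Their Approximation 2 estimates the type II error of the likelihood ratio test before the peak. In both, the worst case is evaluated on the line of slope one through $\theta$. These statements rest on linearization and simulation. The one rigorous error bound in [6] exceeds the quantity being approximated, and better error control is left open there.

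Rigorous results exist for related problems. Baek et al. [7] showed that accurate unbiased estimation of an unknown population size $N$ in a stochastic SIR model requires at least order $N^{2/3}$ observed events. Hossain and Alam [8] bounded the Kullback–Leibler divergence between Poisson observations of fractional SIR models, and noted that their nonlinear bound is not uniform in the horizon. To our knowledge, neither worst case considered in [6] has been determined.

The goal of this article is to determine both, for a large population with one initial infection. Theorem 1 gives the smallest separation throughout the epidemic, for fixed $\epsilon$. Theorems 2–4 treat testing under Gaussian noise of known variance and a known reporting rate. Besides extending past the peak, these results correct the earlier approximations at leading order. The worst direction does approach slope one in the growth phase, but evaluating at that limiting direction gives the wrong value.

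The proofs use three classical tools: the reduction of (1) to a scalar equation [1, 9], smooth linearization at a hyperbolic equilibrium [10], and testing theory for Gaussian shifts [11].

## 2 Statistical model

We work in the setting of [6]. The population size $N\ge2$ is known, $i_0=1/N$ and $s_0=1-i_0$. Fix $\theta$ with $\beta>\gamma>0$, and fix

$$
0<\bar\epsilon<\min\{\gamma,\delta/\sqrt2\}.
$$

This condition says exactly that the closed disc $K$ of radius $\bar\epsilon$ about $\theta$ lies in the region $\beta>\gamma>0$. For $0<\epsilon\le\bar\epsilon$, put $\theta_\epsilon(\omega)=\theta+\epsilon(\cos\omega,\sin\omega)$. Quantities written without a parameter are evaluated at $\theta$.

There are $\Delta_t(\theta')=N(s_{t-1}(\theta')-s_t(\theta'))$ new infections on day $t$ under a parameter $\theta'$. The data are independent variables

$$
Y_t\sim\mathcal N\big(p\Delta_t(\theta'),\sigma_t^2\big),\qquad \sigma_t=\sigma N i_t(\theta)^\kappa,\qquad t=1,\dots,T, \tag{2}
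$$

where $p\in(0,1]$, $\sigma>0$ and $\kappa\in[0,1]$ are known. As in the derivation of Approximation 2 in [6], the variances are the same under every hypothesis. Cases 1 and 2 of that paper are $\kappa=0$ and $\kappa=1$, while $\kappa=1/2$ gives a variance of Poisson type.

Define

$$
m_t(\theta')=\frac{\Delta_t(\theta')-\Delta_t(\theta)}{Ni_t^\kappa},\qquad U(\theta')=\sum_{t=1}^Tm_t(\theta')^2,\qquad U_*=\min_\omega U(\theta_\epsilon(\omega)).
$$

The standardized data $X_t=(Y_t-p\Delta_t(\theta))/\sigma_t$ have mean vector $(p/\sigma)m(\theta')$ and identity covariance. Fix a level $\alpha\in(0,1)$, and let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, as in [6], the most powerful test of $\theta$ against $\theta_\epsilon(\omega)$ has type II error

$$
\mathcal E_2(\omega)=1-\Phi\Big(\Phi^{-1}(\alpha)+\frac p\sigma\sqrt{U(\theta_\epsilon(\omega))}\Big). \tag{3}
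$$

Finding $\sup_\omega\mathcal E_2(\omega)$ therefore amounts to finding $U_*$.

## 3 Results

Table 1 collects the notation. We write $f\asymp g$ when $f/g$ lies between two positive constants, and $f\sim g$ when $f/g\to1$. Constants never depend on $N$, $t$ or $T$. They depend on $\epsilon$ only in Theorem 1 and its proof.

| Notation | Description |
|---|---|
| $\varphi_t=(s_t,i_t)$, $\ q_t=1-s_t$ | Trajectory and cumulative fraction infected |
| $t_*$ | Time at which $i_t$ peaks, equal to $\delta^{-1}\log N+O(1)$ |
| $\rho=\gamma/\beta$, $\ k=(1-e^{-\delta})/\delta$ | Reciprocal of $R_0$ and daily averaging factor |
| $h=\epsilon/\sqrt2$, $\ \theta_\pm=\theta\pm h(1,1)$ | Perturbations at the angles $\pi/4$ and $5\pi/4$ |
| $s_\infty$ | Root in $(0,1)$ of $1-s+\rho\log s=0$ |
| $\lambda=\gamma-\beta s_\infty>0$ | Final decay rate in a large population |

*Table 1. Notation.*

### 3.1 Perturbation bound for SIR trajectories

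The smallest separation at time $t$ is

$$
D_t=\min_\omega\|\varphi_t(\theta_\epsilon(\omega))-\varphi_t(\theta)\|.
$$

Approximation 1 of [6] reads $D_t\approx(h/\delta)(e^{\delta t}-1)i_0$ for $t<0.8t_*$. Our formula uses the orbits of $\theta_\pm$, which are the explicit curves

$$
\Gamma_\pm=\Big\{(s,i):\ 0<s\le s_0,\ \ i=1-s-\frac{\gamma\pm h}{\beta\pm h}\log\frac{s_0}{s}>0\Big\}.
$$

Set

$$
F_t=\min\big\{i_t,\ \operatorname{dist}(\varphi_t,\Gamma_+),\ \operatorname{dist}(\varphi_t,\Gamma_-)\big\}.
$$

**Theorem 1.** *Fix $0<\epsilon<\bar\epsilon$. There is a constant $C$ such that, for all $N\ge2$ and $t\ge2$,*

$$
\Big|\frac{D_t}{F_t}-1\Big|\le C\,\frac{\log t}{t}. \tag{4}
$$

*Moreover:*

*(i) For $2\le t\le t_*$,*

$$
D_t=\frac{h\,e^{\delta t}i_0}{\sqrt{(\beta+h)^2+\delta^2}}\Big(1+O\Big(\frac{\log t}{t}+e^{\delta t}i_0\Big)\Big). \tag{5}
$$

*If $t\to\infty$ and $t_*-t\to\infty$, every minimizing angle tends to $\pi/4$.*

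*(ii) If $t-t_*\to\infty$, then $D_t\sim i_t$ and every minimizing direction tends to $\theta/\|\theta\|$.*

*(iii) For every $t>0$, $D_t$ is also the minimum separation over all $\theta'\in(0,\infty)^2$ with $\|\theta'-\theta\|\ge\epsilon$, and $\min_\omega|s_t(\theta_\epsilon(\omega))-s_t(\theta)|=0$.*

The proof is in Appendix B. Turning the perturbation through an angle of order $1/t$ barely moves its orbit, but it shifts the epidemic in time by an amount of order one. The perturbed state can therefore slide along $\Gamma_\pm$ to the nearest point.

By (5), the earlier approximation is asymptotically too large in the growth phase, by the factor $\sqrt{(\beta+h)^2+\delta^2}/\delta>\sqrt2$. Part (iii) shows that its version for $s$ alone [6, Eq. (4)] fails. Part (ii) shows that the direction of least separation changes after the peak, from constant $\delta$ to constant $R_0$.

### 3.2 Hypothesis testing for the inverse problem

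We begin with $\kappa=1$, the main case in [6]. Let

$$
n=\min\{T,t_*\},\qquad M=\max\{T-t_*,0\},\qquad \bar k=\beta s_\infty\frac{e^\lambda-1}{\lambda}.
$$

For a perturbation $v=(v_1,v_2)$, write $a=v_1$, $b=v_1-v_2$ and $l=\nabla\lambda\cdot v$. These are the first-order changes in $\beta$, $\delta$ and $\lambda$. Define

$$
Q(v)=k^2\int_0^n(a+\beta bt)^2\,dt+\bar k^2\int_0^M\Big(\frac{\lambda t_*}{\delta}\,b+lt\Big)^2dt,\qquad J=\min_{\|v\|=1}Q(v).
$$

Thus $J$ is the smaller eigenvalue of an explicit $2\times2$ matrix.

**Theorem 2.** *Let $\kappa=1$, and fix $p$, $\sigma$, $\alpha$ and $\bar\tau\ge1$. Let $T\to\infty$ with $T\le\bar\tau t_*$, and put $x=p\epsilon\sqrt J/\sigma$. Uniformly in $0<\epsilon\le\bar\epsilon$,*

$$
\sup_\omega\mathcal E_2(\omega)=1-\Phi\big(\Phi^{-1}(\alpha)+x\big)+o(1). \tag{6}
$$

*Here $J\asymp T+M^3$. If $M=o(t_*)$, then*

$$
J\sim\frac{k^2T}{8}+\frac{\bar k^2\lambda_1^2M^3}{6},\qquad \lambda_1=(\partial_\beta+\partial_\gamma)\lambda>0. \tag{7}
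$$

*If $T\le t_*$, both $\mathcal E_2(\pi/4)$ and $\mathcal E_2(5\pi/4)$ equal $1-\Phi(\Phi^{-1}(\alpha)+2x)+o(1)$.*

Before the peak, the worst-case signal is thus half the signal on the line of slope one. The theorem covers the whole outbreak, because fewer than one individual is infectious after time $(1+\delta/\lambda)t_*+O(1)$.

The tests behind (6) are allowed to know the alternative. The next theorem gives the exact cost of not knowing it.

**Theorem 3.** *In the setting of Theorem 2, suppose $M=o(t_*)$, and let $z=\Phi^{-1}(1-\alpha/2)$. Uniformly in $0<\epsilon\le\bar\epsilon$,*

$$
\inf_{\text{level-}\alpha\text{ tests}}\ \ \sup_{\theta'\in K,\ \|\theta'-\theta\|\ge\epsilon}\mathbb P_{\theta'}(\text{do not reject }\theta)=\Phi(z-x)-\Phi(-z-x)+o(1).
$$

*This value is attained, up to $o(1)$, by a test that uses at most four linear statistics and does not depend on $\epsilon$.*

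Both theorems are proved in Appendix C.

For $\kappa<1$, the information in the growth phase is concentrated in the last few days observed. Let $G$ be a geometric random variable with $\mathbb P(G=j)\propto e^{-2(1-\kappa)\delta j}$ for $j=0,1,\dots$, and set

$$
W=\frac{(\beta k)^2(e^{\delta T}i_0)^{2-2\kappa}}{1-e^{-2(1-\kappa)\delta}},\qquad Z=\beta k\,e^{\delta T}i_0,\qquad \mu=\frac{\coth(\delta/2)}{2\delta}.
$$

**Theorem 4.** *Fix $0\le\kappa<1$. The following hold uniformly in $0<\epsilon\le\bar\epsilon$.*

*(i) If $T\to\infty$ and $t_*-T\to\infty$, then*

$$
U_*\sim W\operatorname{Var}\Big(\frac{\log(1+h/\beta)}{T}\,G-h\mu Ze^{-\delta G}\Big)\asymp\epsilon^2W\Big(\frac1T+Z\Big)^2, \tag{8}
$$

*whereas $U(\theta_\pm)\sim Wh^2/\beta^2$.*

*(ii) Fix $t_1\ge0$. For all large $N$ and all $T\ge t_*-t_1$,*

$$
U_*\asymp\epsilon^2,\qquad \sqrt{U_*}=\epsilon\sqrt{I}+O(\epsilon^2),
$$

*where $I\asymp1$ is the smaller eigenvalue of $\sum_{t\le T}\nabla m_t(\theta)\nabla m_t(\theta)^{\mathsf T}$.*

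The proof is in Appendix D. Since $U_*$ does not involve $p$ or $\sigma$, these may depend on $N$ when the result is inserted in (3). In part (i), $U_*/U(\theta_\pm)\to0$, so the line of slope one does not give even the correct order of the worst-case information.

### 3.3 Simple illustration: implications of the theorems

Table 2 shows the size of the correction to Approximation 1 for the four parameter choices of [6].

| $(\beta,\gamma,\epsilon)$ | $(.21,.14,.03)$ | $(.21,.07,.03)$ | $(.42,.07,.06)$ | $(1.68,.14,.1)$ |
|---|---|---|---|---|
| Ratio | 0.29 | 0.52 | 0.60 | 0.66 |

*Table 2. Limit of $D_t$ divided by Approximation 1, as $t\to\infty$ and $t_*-t\to\infty$.*

For $\kappa=1$ and $T\le t_*$, a target worst-case error $\mathcal E_2\in(0,1-\alpha)$ requires a perturbation of size

$$
\epsilon\sim\frac{2\sqrt2\,\sigma\,[\Phi^{-1}(1-\mathcal E_2)-\Phi^{-1}(\alpha)]}{pk\sqrt T}.
$$

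This is twice the value in [6, Section 3.3].

For example, take $\theta=(.21,.07)$, $N=10^7$, $T=60$, $p=1$, $\sigma=\alpha=.05$ and $\epsilon=.03$. Dropping the $o(1)$ terms gives $x\approx1.53$. The limiting formulas then give a type II error of $0.08$ on the line of slope one, $0.54$ in the worst direction, and $0.66$ for the minimax test.

Theorem 2 also says when waiting helps. The detectable perturbation has order $(\log N)^{-1/2}$ at the peak. Its order improves only once $T-t_*\gg(\log N)^{1/3}$, and it reaches $(\log N)^{-3/2}$ when $T-t_*\asymp t_*$.

## 4 Discussion

The corrections above have a common cause. Over a long observation window, a very small change in the growth rate can offset much of the effect of a change in $R_0$. The worst case must therefore be computed before the direction of perturbation is replaced by its limit.

The analysis assumes deterministic dynamics and known $N$, $i_0$ and $p$. It does not cover models in which the noise variance changes with the hypothesis. The error constants are not explicit, and convergence in $N$ may be slow because $t_*$ grows logarithmically. Appendix A relies on a scalar reduction, so an extension to the SEIR model would need a further argument.

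## Appendix A: A normal form for the SIR solution

In the following lemma, $\theta$ is an arbitrary point of $K$. "Smooth" means jointly smooth in the displayed variable and in $(\theta,i_0)\in K\times[0,1/2]$, including $i_0=0$. Estimates are uniform on this compact set.

**Lemma 1.** *There are smooth coefficients $\hat\delta>0$, $\psi>0$ and $\Lambda$, and smooth functions $S$, $P$, $S_1>0$ and $P_1>0$ on $[0,\infty)$, with the following properties. For $i_0>0$, put $\xi_t=\log i_0+\Lambda+\hat\delta t$ and $Z_t=e^{\xi_t}$. Then*

$$
\log(\Delta_t/N)=\xi_t+Z_tS(Z_t)=-\psi\xi_t+P(e^{-\psi\xi_t}), \tag{A1}
$$

$$
\Delta_t/(Ni_t)=S_1(Z_t)=P_1(e^{-\psi\xi_t}). \tag{A2}
$$

*The coefficients $\psi$ and $\chi=\delta/(\hat\delta\psi)$ depend on $\theta$ only through $\rho$. At $i_0=0$,*

$$
\hat\delta=\delta,\quad \psi=\lambda/\delta,\quad \partial_\rho\psi>0,\quad e^\Lambda=S_1(0)=\beta k,\quad P_1(0)=\bar k,\quad S(0)=-(\beta+\delta)\mu.
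$$

*Finally, for all $t\ge0$,*

$$
\delta t=\log(q_t/i_0)+\chi\log(q_t/i_t)+O(1), \tag{A3}
$$

$$
\xi_t=\hat\delta(t-t_*)+O(1),\qquad t_*=\delta^{-1}\log N+O(1). \tag{A4}
$$

*Proof.* Put $u=\log(s_0/s)$. Then $r=\rho u$, so

$$
\dot u=\beta i=g(u):=\beta(1-s_0e^{-u})-\gamma u.
$$

The strictly concave function $g$ has two simple zeros $u_-\le0<u_+$, which are smooth by the implicit function theorem. The quotient $-u_-/i_0$ is smooth and positive, with value $\beta/\delta$ at $i_0=0$. Define $\hat\delta=\partial_ug(u_-)$ and $\psi=-\partial_ug(u_+)/\hat\delta$. Since $g/\beta$ depends on $\theta$ only through $\rho$, so do $\psi$ and $\chi$.

The variable $y=(u-u_-)/(u_+-u_-)$ satisfies $\dot y=y(1-y)g_1(y)$. Here $g_1$ is smooth and positive on $[0,1]$, with endpoint values $\hat\delta$ and $\psi\hat\delta$. Subtracting the two poles of $\hat\delta/[y(1-y)g_1(y)]$ and integrating gives

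$$
\Omega(y)=\log y-\psi^{-1}\log(1-y)+B(y),\qquad \frac{d}{dt}\Omega(y_t)=\hat\delta,
$$

with $B$ smooth on $[0,1]$. Since $y_0/i_0$ is smooth and positive and $y_0<1$, the function $\xi_t=\Omega(y_t)$ has the stated form.

The map $y\mapsto e^{\Omega(y)}$ is a diffeomorphism from $[0,1)$ onto $[0,\infty)$. Hence $y_t$ is $Z_t$ times a smooth positive function of $Z_t$. Likewise, $1-y_t$ is $e^{-\psi\xi_t}$ times a smooth positive function of $e^{-\psi\xi_t}$.

Both $i$ and $\beta si$ equal $y(1-y)$ times a smooth positive function of $y$, so they have both representations. So does $\Delta_t/N=\int_0^1(\beta si)_{t-\tau}\,d\tau$, because $\xi_{t-\tau}=\xi_t-\hat\delta\tau$. Choose the additive constant in $B$ so that $\Delta_t/(NZ_t)$ equals $1$ at $Z_t=0$. This proves (A1) and (A2).

Now set $i_0=0$. The values of $\hat\delta$ and $\psi$ follow from their definitions. Let $z$ be the multiple of $Z_t$ for which $u=z+O(z^2)$. Comparing coefficients in $\delta z\,\partial_zu=\delta u-\beta u^2/2+O(u^3)$ gives $u=z-\beta z^2/(2\delta)+O(z^3)$. Therefore

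$$
1-s=z-\frac{\beta+\delta}{2\delta}z^2+O(z^3).
$$

The increment of this expression over the preceding day is

$$
(1-e^{-\delta})z-\frac{\beta+\delta}{2\delta}(1-e^{-2\delta})z^2+O(z^3).
$$

Thus $Z_t=(1-e^{-\delta})z$ and $S(0)=-(\beta+\delta)\mu$. The relation $i\sim\delta z/\beta$ gives $S_1(0)$. The relation $-u_-/i_0\to\beta/\delta$ gives $\Lambda$. At the other end, $s\to s_\infty$ and $i$ decays at rate $\lambda$, which gives $P_1(0)$.

Still at $i_0=0$, we have

$$
\rho=\frac{1-e^{-u_+}}{u_+},\qquad \frac1\psi=\frac{1-\rho}{\rho-e^{-u_+}}=\frac{\int_0^{u_+}\tau e^\tau\,d\tau}{\int_0^{u_+}(e^\tau-1)\,d\tau}.
$$

The ratio $\tau/(1-e^{-\tau})$ of the integrands is strictly increasing. So $1/\psi$ has positive derivative in $u_+$, while $\rho$ has negative derivative. Hence $\partial_\rho\psi>0$.

Finally, $y_t\asymp i_0+u_t\asymp q_t$ and $1-y_t\asymp i_t/q_t$. Substitute these in $\hat\delta t=\Omega(y_t)-\Omega(y_0)$ and multiply by $\delta/\hat\delta=1+O(i_0)$. This gives (A3), since $i_0\log(q_t/i_0)=O(1)$. At the peak, $y$ is bounded away from $0$ and $1$. Thus $\xi_{t_*}=O(1)$, which gives (A4). ∎

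From now on $\theta$ is again the center of $K$, and primes denote evaluation at $\theta'=\theta+v\in K$. Lemma 1 gives $q_t\asymp i_t\asymp Z_t\asymp e^{\delta t}i_0$ for $t\le t_*$, and $i_t\le Ce^{-c|t-t_*|}$ for all $t$. It also gives $\lambda_1>0$, because moving in the direction $(1,1)$ fixes $\delta$ and increases $\rho$ at a positive rate. By smoothness,

$$
\Lambda'-\Lambda=\log(1+a/\beta)+O(|b|+\|v\|/N),\qquad \hat\delta'-\hat\delta=b+O(\|v\|/N). \tag{A5}
$$

We will write

$$
m_t=\sqrt{w_t}\,(e^{L_t}-1),\qquad L_t=\log(\Delta_t'/\Delta_t),\qquad \sqrt{w_t}=\Delta_t/(Ni_t^\kappa)\asymp i_t^{1-\kappa}.
$$

## Appendix B: Proof of Theorem 1

**Step 1: inversion.** Let $\mathcal T=\{(s,i):0<s<s_0,\ 0<i<1-s\}$. For a point of this convex set, put $u=\log(s_0/s)$. By the scalar equation, $\varphi_t(\theta')=(s,i)$ if and only if

$$
\rho'=\frac{1-s-i}{u},\qquad \beta't=\int_0^u\frac{d\tau}{1-s_0e^{-\tau}-\rho'\tau}.
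$$

The denominator is concave and has endpoint values $i_0$ and $i$, so it is positive. Hence $\theta'\mapsto\varphi_t(\theta')$ is a homeomorphism from $(0,\infty)^2$ onto $\mathcal T$.

If $\|\theta'-\theta\|\ge\epsilon$, the segment from $\varphi_t$ to $\varphi_t(\theta')$ must therefore meet the image of the circle. So must the vertical segment from $\varphi_t$ toward the axis $i=0$, since it leaves the compact image of the closed disc. This proves (iii), and it also shows that

$$
D_t<i_t.
$$

**Step 2: three estimates.** Let $t\ge2$ and $\eta=t^{-1}\log t$. For $\theta'\in K$, the forward orbit $\Gamma(\theta')$ is the positive part, over $s\le s_0$, of the graph of

$$
f_{\rho'}(s)=1-s-\rho'\log(s_0/s).
$$

On all these orbits, $s$ is bounded away from zero. Also $u_t\asymp q_t$, since $u_t\ge\beta e^{-\gamma}i_0$. Consider a point $\mathbf x=(s,i)=\varphi_\tau(\theta')$ with $\tau\ge0$.

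Moving vertically from $\mathbf x$ shows that, for $\theta''\in K$,

$$
\operatorname{dist}\big(\mathbf x,\Gamma(\theta'')\cup\{i=0\}\big)\le C|\rho''-\rho'|(1-s). \tag{B1}
$$

Next, $|\rho'-\rho|u_t=|f_{\rho'}(s_t)-i_t|$, and $f_{\rho'}$ is uniformly Lipschitz on the relevant range. Hence

$$
|\rho'-\rho|\,q_t\le C\|\mathbf x-\varphi_t\|. \tag{B2}
$$

In particular $F_t\ge ci_t$. Since $D_t<i_t$, it suffices to prove (4) for large $t$.

Suppose now that $\|\mathbf x-\varphi_t\|<i_t$. Then $\rho u_t=q_t-i_t<1-s<2q_t$, so $1-s\asymp q_t$. By (B2),

$$
|\chi'-\chi|\log(q_t/i_t)\le C(i_t/q_t)\log(q_t/i_t)\le C.
$$

Subtracting (A3) for $(\theta,t)$ from (A3) for $(\theta',\tau)$ now gives

$$
\delta'\tau-\delta t=\chi'\log(i_t/i)+O(1). \tag{B3}
$$

Because $i<2i_t$, the right side is bounded below. It is $O(\log t)$ if also $i\ge i_t/t$.

**Step 3: lower bound.** Let $\theta'$ be a minimizer on the circle, and let $\mathbf x=(s,i)=\varphi_t(\theta')$. If $i<i_t/t$, then $D_t\ge(1-1/t)i_t\ge(1-1/t)F_t$.

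Otherwise (B3) gives $\delta'-\delta=O(\eta)$, so $\theta'$ is within $O(\eta)$ of $\theta_+$ or $\theta_-$. For large $t$ we then have $|\rho'-\rho|\ge c$, and (B2) gives $q_t\le CD_t$. For the corresponding sign, (B1) yields

$$
F_t\le\operatorname{dist}\big(\varphi_t,\Gamma_\pm\cup\{i=0\}\big)\le D_t+C\eta q_t\le(1+C\eta)D_t. \tag{B4}
$$

**Step 4: upper bound.** If $F_t=i_t$, Step 1 suffices. Otherwise $F_t$ is attained at a point of $\Gamma_+$ or $\Gamma_-$, and (B2) gives $q_t\le CF_t$. With the corresponding sign, let

$$
\tilde\theta=\theta\pm(h+C_1\eta)(1,1),
$$

where $C_1$ is a constant chosen below. For large $t$, $\tilde\theta\in K$. By (B1), there is a point $\mathbf x\in\Gamma(\tilde\theta)\cup\{i=0\}$ with

$$
\|\mathbf x-\varphi_t\|\le(1+CC_1\eta)F_t.
$$

If $\|\mathbf x-\varphi_t\|\ge(1-1/t)i_t$, the upper bound follows from $D_t<i_t$.

Otherwise $\mathbf x$ has height greater than $i_t/t$, so $\mathbf x=\varphi_\tau(\tilde\theta)$ for some $\tau$. Since $\tilde\theta$ has growth rate $\delta$, (B3) gives $|\tau/t-1|\le C\eta$, with $C$ independent of $C_1$. Rescaling time shows that $\mathbf x=\varphi_t((\tau/t)\tilde\theta)$. For $C_1$ large enough, $\|(\tau/t)\tilde\theta-\theta\|\ge\epsilon$. Part (iii) then gives $D_t\le\|\mathbf x-\varphi_t\|$, which completes the proof of (4).

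**Step 5: the two phases.** For (i), we may assume that $t$ is large and $q_t$ is small, since otherwise (5) follows from $D_t<i_t$. First,

$$
i_t=i_0\exp\Big(\delta t-\beta\int_0^tq_\tau\,d\tau\Big)=e^{\delta t}i_0\,(1+O(q_t)).
$$

Use the coordinates $(q,i)$, where $q=1-s$. For $i_0\le q\le2q_t$, the curve $\Gamma_\pm$ is a graph within $O(q_t^2+i_0)$ of the line $\delta q=(\beta\pm h)i$. Within the same error, $\varphi_t$ is the point $(\beta i_t/\delta,i_t)$. Therefore

$$
\operatorname{dist}(\varphi_t,\Gamma_\pm)=\frac{h\,i_t}{\sqrt{(\beta\pm h)^2+\delta^2}}\big(1+O(q_t+e^{-\delta t})\big).
$$

Both leading terms are less than $i_t/2$, because $h<\delta/2$, and the plus sign gives the smaller one. This proves (5).

In the limit stated in (i), a minimizer therefore falls under the second case of Step 3, so it approaches $\theta_+$ or $\theta_-$. Inequality (B4) excludes $\theta_-$.

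For (ii), Lemma 1 gives $i_t/q_t\to0$. By (B2), eventually $F_t=i_t$, and minimizers satisfy $\rho'\to\rho$. Their limit points are thus among $\theta\pm\epsilon\theta/\|\theta\|$. By (B3), $\delta'\ge\delta-O(1/t)$, which excludes the minus sign. ∎

## Appendix C: Proofs of Theorems 2 and 3

Here $\kappa=1$, $n\to\infty$ and $M=O(n)$. We argue along arbitrary sequences of $N$, $T$, $\epsilon$ and $\theta'$, which gives the stated uniformity.

Put $\zeta=|a|+n|b|$. Since $l=\lambda_1a-(\partial_\gamma\lambda)b$ with $\lambda_1>0$, we have $\|v\|\asymp|a|+|b|\asymp|l|+|b|$. Consequently

$$
Q(v)\asymp n\zeta^2+M^3l^2\ge c(n+M^3)\|v\|^2. \tag{C1}
$$

Taking $b=0$ shows that $J\asymp n+M^3\asymp T+M^3$.

Define a vector $\bar m(v)\in\mathbb R^T$, linear in $v$, by

$$
\bar m_t(v)=\begin{cases}k(a+\beta bt),&t\le n,\\ -\bar k\big(\lambda t_*b/\delta+l(t-t_*)\big),&t_*<t\le T.\end{cases}
$$

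Comparing sums with integrals and using (C1) gives, uniformly in $v$,

$$
\|\bar m(v)\|^2=Q(v)+O(\zeta^2+M^2l^2)=(1+o(1))Q(v). \tag{C2}
$$

Choose a constant $c_0\in(0,1)$ so small that $Z_t\le CN^{-1/2}$ for all parameters in $K$ whenever $t\le n_0:=c_0n$. Consider the three blocks of integer days in

$$
[1,n_0/4],\qquad[3n_0/4,n_0],\qquad(t_*+M/2,T].
$$

For a vector $f\in\mathbb R^T$, let $\mathcal B_j(f)$ be its sum over block $j$, divided by the square root of the block size. Set $\mathcal B_3=0$ if $M=0$.

**Lemma 2.** *Along any sequence with $\theta'=\theta+v\in K$:*

*(a) If $\mathcal B_1(m)$, $\mathcal B_2(m)$ and $\mathcal B_3(m)$ are bounded, then $Q(v)$ is bounded.*

*(b) If $Q(v)$ is bounded, then $\|m(\theta')-\bar m(v)\|\to0$.*

*Proof.* Since $T=O(\log N)$ and $|b|\le\zeta/n$, (A5) gives

$$
\xi_t'-\xi_t=\log(1+a/\beta)+bt+o(\zeta),\qquad t\le T. \tag{C3}
$$

We first derive expansions that hold whenever $\zeta\to0$. For $t\le n$, the first form of (A1) gives

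$$
L_t=a/\beta+bt+o(\zeta)+O(\zeta Z_t). \tag{C4}
$$

For $t>t_*$, the second form gives

$$
L_t=-(\psi'-\psi)\xi_t-\psi'(\xi'_t-\xi_t)+O\big(\|v\|+\zeta e^{-c(t-t_*)}\big).
$$

Here $\xi_t=\delta(t-t_*)+O(1)$ and $\psi'-\psi=\nabla(\lambda/\delta)\cdot v+o(\|v\|)$. Using (C3) and the identity $l=\delta\,\nabla(\lambda/\delta)\cdot v+\lambda b/\delta$, we obtain

$$
L_t=-\frac{\lambda t_*}{\delta}b-l(t-t_*)+O\big(\|v\|+\zeta e^{-c(t-t_*)}\big)+o(\zeta+M\|v\|). \tag{C5}
$$

To prove (a), consider $t\le n_0$. The parameter gradient of $Z_tS(Z_t)$ is $O(N^{-1/2}\log N)$ throughout $K$. So (A1) and (C3) give

$$
L_t=\log(1+a/\beta)+bt+o(\zeta),
$$

with no smallness assumption on $\zeta$. The affine function on the right has maximum modulus of order $\zeta$ on $[0,n_0]$, attained at an endpoint. On the adjacent quarter of the interval, it keeps its sign and at least half that modulus. Since $w_t\asymp1$,

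$$
\max_{j=1,2}|\mathcal B_j(m)|\ge c\sqrt n\min\{1,\zeta\}.
$$

Thus $\zeta=O(n^{-1/2})$, and (C5) applies.

Suppose that $M^3l^2\to\infty$ along a subsequence. Then $M\to\infty$, and $\zeta=o(M|l|)$ because $M=O(n)$. Also $M\|v\|=O(M|l|+\zeta)$. On the third block, (C5) becomes $L_t=-l(t-t_*)+o(M|l|)$. Hence

$$
|\mathcal B_3(m)|\ge c\sqrt M\min\{1,M|l|\}\to\infty,
$$

a contradiction. Now (C1) proves (a).

For (b), (C1) shows that $n\zeta^2$ and $(n+M^3)\|v\|^2$ are bounded. Since $(M+1)^2=o(n+M^3)$, we have $(M+1)\|v\|\to0$. Also $\sum_{t\le n}Z_t^2=O(1)$. The squares of the errors in (C4) and (C5) therefore sum to $o(1)$. Moreover, $\sum_tL_t^2=O(1)$ and $\max_t|L_t|\to0$, so replacing $e^{L_t}-1$ by $L_t$ costs $o(1)$ in norm.

By (A2), $\sqrt{w_t}$ differs from $\beta k$ before the peak, and from $\bar k$ after it, by $O(N^{-1}+e^{-c|t-t_*|})$. Replacing the weights by these constants also costs $o(1)$ in norm. ∎

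*Proof of Theorem 2.* We have $|\mathcal B_j(m)|\le\|m\|$. By Lemma 2 and (C2), if either $U(\theta+v)$ or $Q(v)$ is bounded along a subsequence, their difference tends to zero along it.

Apply this to the minimizers of $U$ and of $Q$ on the circle. It follows that $U_*-\epsilon^2J\to0$ along any subsequence on which either term is bounded. If both terms tend to infinity, both sides of (6) tend to zero. Together with (3), this proves (6).

Now suppose $M=o(t_*)$, so that $n\sim T$. The terms involving $b$ in the second integral defining $Q$ have $L^2$ norm $O(\sqrt M\,n|b|)=o(\sqrt{Q(v)})$. Hence, uniformly in $v\ne0$,

$$
Q(v)\sim k^2\int_0^n(a+\beta bt)^2dt+\frac{\bar k^2\lambda_1^2M^3}{3}a^2.
$$

A unit minimizer satisfies $n^3b^2=O(J)=o(n^3)$, so $b\to0$ and $a^2\to1/2$. The integral is at least $na^2/4$, with equality at $b=-3a/(2\beta n)$. A unit vector satisfying this relation also has $a^2\to1/2$. This proves (7).

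Finally, if $T\le t_*$, then $Q(\pm h(1,1))=k^2T\epsilon^2/2\sim4\epsilon^2J$. Comparing $U$ with $Q$ at these two vectors gives the last claim. ∎

*Proof of Theorem 3.* Let $e_1,e_2$ be orthonormal eigenvectors of the quadratic form $\|\bar m(v)\|^2$, with eigenvalues $J_1\le J_2$. By (C1) and (C2), $J_1\sim J=o(n^3)$ and $J_2\ge cn^3$. Set

$$
\mathcal B_0(X)=\langle X,\bar m(e_1)\rangle/\sqrt{J_1}.
$$

For the lower bound, we may assume that $x$ is bounded, since the claimed value tends to zero as $x\to\infty$. By Lemma 2(b), the laws of $X$ under $\theta\pm\epsilon e_1$ are within $o(1)$ in total variation of Gaussians with identity covariance and means $\pm(p\epsilon/\sigma)\bar m(e_1)$.

The likelihood ratio of the equal mixture of these two Gaussians to the null law is an increasing function of $|\mathcal B_0(X)|$. By the Neyman–Pearson lemma, the average type II error at the two alternatives is at least $\Phi(z-x)-\Phi(-z-x)-o(1)$.

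For the upper bound, fix a large $H$ and put $z_H=\Phi^{-1}(1-\alpha/2+3\Phi(-H))$. Reject when

$$
|\mathcal B_0(X)|>z_H\qquad\text{or}\qquad\max_{1\le j\le3}|\mathcal B_j(X)|>H.
$$

A union bound shows that this test has level at most $\alpha$.

Take any sequence of alternatives with $\|v\|\ge\epsilon$. Along a subsequence on which some $|\mathcal B_j(m)|\to\infty$, the type II error tends to zero. Along a subsequence on which all three are bounded, Lemma 2 gives $Q(v)=O(1)$ and $m=\bar m(v)+o(1)$ in norm. Then $\langle v,e_2\rangle^2J_2=O(1)$, so $\langle v,e_2\rangle^2J_1\to0$. Therefore

$$
\langle v,e_1\rangle^2J_1\ge\epsilon^2J-o(1).
$$

Since $\bar m(e_1)$ and $\bar m(e_2)$ are orthogonal, the mean of $\mathcal B_0(X)$ has modulus at least $x-o(1)$. The type II error is thus at most $\Phi(z_H-x)-\Phi(-z_H-x)+o(1)$, uniformly in $\epsilon$ and $\theta'$. Letting $H\to\infty$ sufficiently slowly completes the proof. ∎

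## Appendix D: Proof of Theorem 4

We first show that matching the incidence on two consecutive days forces the perturbed epidemic to be at the same stage.

**Lemma 3.** *There is $\eta_0>0$ such that, if $\theta'\in K$, $t\ge2$ and $\max\{Z_t,|L_t|,|L_{t-1}|\}\le\eta_0$, then*

$$
|\xi_t'-\xi_t|\le C(|L_t|+\|v\|Z_t).
$$

*Proof.* We have $\Delta'_t/N=O(\eta_0)$. By (A1), this forces $|\xi_t'|$ to be large when $\eta_0$ is small.

If $\xi_t'$ were large and positive, the second form of (A1) would give $\Delta'_t<\Delta'_{t-1}$. But the first form gives $\log(\Delta_t/\Delta_{t-1})=\hat\delta+O(\eta_0)$. This contradicts $|L_t-L_{t-1}|\le2\eta_0$.

Hence $Z_t'\le1$, and so $Z_t'\asymp\Delta'_t/N\asymp Z_t$. The first form of (A1) now gives

$$
L_t=\xi_t'-\xi_t+O\big(Z_t(|\xi_t'-\xi_t|+\|v\|)\big).
$$

The claim follows for small $\eta_0$. ∎

*Proof of (i).* Put $\nu=1/T+Z$, which tends to zero, and let

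$$
f_\pm(j)=\frac{\log(1\pm h/\beta)}{T}\,j\mp h\mu Ze^{-\delta j}.
$$

Both $f_+$ and $-f_-$ are positive combinations of the increasing functions $j$ and $-e^{-\delta j}$. Increasing functions of $G$ have nonnegative covariance, and $|\log(1-h/\beta)|\ge\log(1+h/\beta)$. Hence

$$
\operatorname{Var}f_-(G)\ge\operatorname{Var}f_+(G)\asymp\epsilon^2\nu^2. \tag{D1}
$$

Consider points $\theta'$ on the circle for which

$$
A:=\xi_T'-\xi_T=\Lambda'-\Lambda+(\hat\delta'-\hat\delta)T
$$

is $O(\epsilon\nu)$. By (A5), such points have $b=O(\epsilon/T)$. It follows that $a=\pm h(1+o(1))$ and

$$
\hat\delta'-\hat\delta=-\frac{\log(1\pm h/\beta)}{T}+o(\epsilon/T).
$$

Let $t=T-j$ with $0\le j<T$. The difference $\xi'_t-\xi_t=A-(\hat\delta'-\hat\delta)j$ is bounded, and it is also $O(\epsilon\nu(1+j))$. Uniformly in $j$, Lemma 1 gives

$$
Z_t\sim Ze^{-\delta j},\qquad w_t\sim W\,\mathbb P(G=j).
$$

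At $i_0=0$ and fixed $\delta$, $S(0)$ is affine in $\beta$ with slope $-\mu$. Therefore

$$
S(Z_t;\theta')-S(Z_t;\theta)=-a\mu+O(|b|+\epsilon Z_t+\epsilon/N)=\mp h\mu+o(\epsilon).
$$

Substituting in (A1) gives

$$
L_{T-j}=A+f_\pm(j)+(1+j)\,o(\epsilon\nu).
$$

Since $L_t$ is bounded, $e^{L_t}-1=L_t+O(\epsilon^2\nu^2(1+j)^2)$. Summing against the geometric weights yields

$$
U(\theta')/W=\mathbb E\big(A+f_\pm(G)\big)^2+o(\epsilon^2\nu^2). \tag{D2}
$$

Consider the arc of the circle around $\theta_+$ on which $|b|\le C_2\epsilon/T$. For $C_2$ large, (A5) and continuity show that $A$ takes every value in $[-\epsilon,\epsilon]$ on this arc. Choosing $A=-\mathbb Ef_+(G)=O(\epsilon\nu)$ gives

$$
U_*\le(1+o(1))\,W\operatorname{Var}f_+(G).
$$

Conversely, a minimizer now satisfies $U=O(W\epsilon^2\nu^2)$. Since $w_T\asymp w_{T-1}\asymp W$, both $L_T$ and $L_{T-1}$ are $O(\epsilon\nu)$. Lemma 3 gives $A=O(\epsilon\nu)$, so (D2) applies to the minimizer. Together with (D1), this proves (8).

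At $\theta_\pm$, (A1) and (A5) give $L_t=\log(1\pm h/\beta)+o(\epsilon)$ uniformly in $t\le T$. Hence $U(\theta_\pm)\sim Wh^2/\beta^2$. ∎

*Proof of (ii).* Part (i) holds along every admissible sequence. We can therefore fix a large $t_2\ge t_1$ such that, for large $N$, the horizon $T_0=\lfloor t_*-t_2\rfloor$ satisfies $U_*\ge c\epsilon^2$ and $Z_{T_0}\le\eta_0$. Since $U$ increases with the horizon, the lower bound holds for all $T\ge t_*-t_1$.

For the upper bound, use (A5) to choose $\theta'$ on the circle near $\theta_+$ with $\hat\delta'=\hat\delta$. Then $b=O(\epsilon/N)$ and $\xi_t'-\xi_t=O(\epsilon)$. For large $N$ we have $\rho'>\rho$, and hence $\psi'>\psi$. By (A1),

$$
-C\epsilon(1+|t-t_*|)\le L_t\le C\epsilon.
$$

Since $w_t\le Ce^{-c|t-t_*|}$, this gives $U_*\le C\epsilon^2$. Letting $\epsilon\to0$ with $N$ and $T$ fixed then shows that $I\asymp1$.

It remains to prove the expansion. We may assume that $\epsilon$ is small, since otherwise it follows from the bounds just obtained. Put $\zeta=|a|+t_*|b|$. When $U(\theta')$ is small, Lemma 3 at time $T_0$ and (A5) give

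$$
\zeta\le C\big(\sqrt{U(\theta')}+\|v\|\big). \tag{D3}
$$

Use $(a,t_*b)$ as coordinates. For small $\zeta$, (A1) and (A4) show that the first derivatives of $L_t$ are $O(1+|t-t_*|)$, and its second derivatives are $O((1+|t-t_*|)^2)$. The second derivatives of $m_t$ are therefore bounded by

$$
C(1+|t-t_*|)^2e^{-(c-C\zeta)|t-t_*|}.
$$

These bounds are uniformly square summable for small $\zeta$. Writing $\nabla m$ for the Jacobian at $\theta$, Taylor's theorem gives

$$
\|m(\theta+v)-\nabla m\,v\|\le C\zeta^2. \tag{D4}
$$

Letting $v\to0$ along a ray in (D3) gives $\zeta\le C(\|\nabla m\,v\|+\|v\|)$ for every $v$. Thus the minimizer of $U$ on the circle and the minimizer of $\|\nabla m\,v\|$ on the circle both have $\zeta=O(\epsilon)$. Applying (D4) to each gives $\sqrt{U_*}=\epsilon\sqrt I+O(\epsilon^2)$. ∎
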